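\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{inequality}{Inequality}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slb}{\sigma_{\mathrm{lb}}}
\newcommand{\sub}{\sigma_{\mathrm{ub}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Complexity Bounds for\\ Quasi-Newton Stochastic Step Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
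We give a short, self-contained proof of the high-probability iteration
complexity bounds of Menickelly, Wild, and Xie for Q-SASS, a stochastic
quasi-Newton method that uses no common random numbers. Existing arguments
separate large steps from small ones and combine several counting inequalities.
We use one observation instead: an iteration with accurate oracle outputs either
makes a fixed amount of progress or moves the step size toward a fixed reference
value. This yields the original constants for nonconvex functions and a sharper
tail for strongly convex functions. The original proof relies on a convention
about the initial step size that its theorem statements omit, and we show by
example that they fail without it. Our bounds hold for every initial step size
and contain the original ones under that convention.
\end{abstract}

\section{Introduction}

Selecting a step size by testing for sufficient decrease is an idea that goes
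back at least sixty years \cite{Armijo}. When function values and gradients are
noisy, a natural variant is \emph{step search}: draw a new gradient estimate on
every iteration, enlarge the step size if the test is passed, and shrink it
otherwise. Cartis and Scheinberg \cite{CS} bounded the expected complexity of
such a method with exact function values, and Berahas, Cao, and Scheinberg
\cite{BCS} allowed bounded noise. Tail bounds were obtained for trust-region
methods in \cite{GRVZ}, and for the step search method SASS, with unbounded
noise, by Jin, Scheinberg, and Xie \cite{JSX}. See \cite{SX} for an extension to
less reliable oracles.

Menickelly, Wild, and Xie \cite{MWX} equipped SASS with safeguarded L-BFGS
directions. Their method, Q-SASS, needs no common random numbers (CRNs), which
are unavailable in variational quantum algorithms. Their main result
\cite[Theorems 2 and 3]{MWX} is an exponential tail bound on the number of
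iterations needed to reach accuracy $\eps$. It takes effect after
$O(\eps^{-2})$ iterations for nonconvex functions and after $O(\ln(1/\eps))$
iterations for strongly convex functions.\footnote{Numbering in \cite{JSX,MWX}
refers to the arXiv versions. A later version of \cite{MWX} also treats convex
functions, which we do not consider.}

\subsection{Motivation -- Counting Iterations}

Most of the proof of this result is imported from \cite{JSX}. There, iterations
are classified as large or small, true or false, and successful or unsuccessful,
and the sizes of the classes are related in four steps (Lemma 3.2,
Corollary 3.3, and Lemmas 3.4 and 3.5). To apply this framework, \cite{MWX}
treats absolute and relative gradient errors separately and invokes a lemma of
\cite{BCS}. The strongly convex case also needs the subexponential parameters of
a logarithm of the noise \cite[Proposition 3]{JSX}.

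The shortest version of the count that we know, and the work closest to ours, is
due to Xie \cite[Proposition 1]{Xie}. It concerns a proximal method and permits
unequal expansion and contraction factors. It keeps the division into large and
small steps, telescopes the objective and two one-sided logarithmic distances to
a threshold, and combines the three resulting inequalities with a fourth by
suitable multipliers. The logarithm of the step size is also telescoped in
\cite{DSC}.

A separate line of work uses potentials that involve both the objective and the
step size, as in \cite{BCMS}. In particular, Akimoto, Auger, and Glasmachers
\cite{AAG} analyze an evolution strategy by adding a logarithmic penalty for
step sizes that are too small or too large; see \cite{ES} for a related
potential in the nonconvex setting. The potential used below is of this type,
and its step size term is the sum of the two distances in \cite{Xie}. We do not
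claim either idea as new.

\subsection{Our Contributions}

We prove the complexity bounds for Q-SASS directly from the oracle assumptions,
with three simplifications.
\begin{enumerate}
\item All of the counting is replaced by one inequality that holds on every
iteration of every sample path before the stopping time
(Lemma~\ref{lem:potential}). It is summed once, and large and small steps are
never tallied.
\item Before the stopping time, an absolute gradient error is also a relative
one. One computation therefore handles both kinds of error and both function
classes (Proposition~\ref{prop:step}).
\item In the strongly convex case, we bound the logarithm of the noise by its
tangent line. The noise term is then a multiple of the one in the nonconvex
case, so no further subexponential estimate is needed. The tail parameters
improve by a factor of at least $4\mathrm{e}^2$.
\end{enumerate}

One point in the original statements needs correction. Let $\alpha_0$ be the
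initial step size, $\gamma$ the contraction factor, and $\bar\alpha$ the step
size threshold in \eqref{eq:constants} below. The proof in \cite{JSX} takes
$\alpha_0\ge\bar\alpha$ and supposes that the step size never jumps across
$\bar\alpha$ (see Definition 4 and the remark after Lemma 3.2 there). In effect,
it uses the convention
\begin{equation}\label{eq:convention}
\bar\alpha=\alpha_0\gamma^m\quad\text{for some integer } m\ge0 .
\end{equation}
The theorems of \cite{MWX} do not mention \eqref{eq:convention}, and they are
false without it. Our theorems allow every $\alpha_0>0$, as does the analysis in
\cite{Xie}. Under \eqref{eq:convention} they give the bounds of \cite{MWX} with
no loss in any constant.

Sections~\ref{sec:setting} and~\ref{sec:algo} recall the oracles and the method.
Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:examples}
shows why \eqref{eq:convention} cannot simply be dropped, and
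Section~\ref{sec:conclusion} concludes.

\section{Problem Setting and Oracles}\label{sec:setting}

We minimize $\phi:\R^n\to\R$ in the setting of \cite{MWX}.
Assumptions~\ref{ass:smooth}, \ref{ass:zeroth}, and~\ref{ass:first} are in force
throughout. Assumption~\ref{ass:sc} is needed only in Section~\ref{sec:sc}.

\begin{assumption}\label{ass:smooth}
There are constants $\phi^*$ and $L>0$ such that $\phi\ge\phi^*$ and
$\nabla\phi$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:sc}
The function $\phi$ is strongly convex with modulus $\beta>0$, and
$\phi^*=\min\phi$.
\end{assumption}

The method sees $\phi$ through two oracles, all of whose parameters are
nonnegative.

\begin{assumption}[Probabilistic zeroth-order oracle]\label{ass:zeroth}
A query at $x$ returns a random value $f(x,\Xi)$ whose error
$e(x)=|f(x,\Xi)-\phi(x)|$ satisfies
\[
\E[e(x)]\le\eps_f
\quad\text{and}\quad
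\E\bigl[\exp\bigl(\lambda(e(x)-\E[e(x)])\bigr)\bigr]\le\exp(\lambda^2\nu^2/2)
\quad\text{for } 0\le\lambda\le 1/b .
\]
\end{assumption}

\begin{assumption}[Probabilistic first-order oracle]\label{ass:first}
A query at $x$ with step size $\alpha>0$ returns a random vector
$g=g(x,\alpha,\Xi')$ such that, with probability at least $1-\delta>\frac12$,
\begin{equation}\label{eq:first}
\|g-\nabla\phi(x)\|\le\max\{\eps_g,\ \min\{\tau,\kappa\alpha\}\|g\|\}.
\end{equation}
\end{assumption}

As usual, these assumptions describe the law of each call given its input and
the previous iterations. We write $u=\inf_x\{\eps_f-\E[e(x)]\}\ge0$, and we say
that the noise is \emph{bounded} if $e(x)\le\eps_f$ always. A fraction $c/0$ is
read as $+\infty$ if $c>0$ and as $0$ if $c=0$.

\section{The CRN-Free Quasi-Newton Algorithm}\label{sec:algo}

Q-SASS builds an L-BFGS inverse Hessian approximation $H_k$ from differences of
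iterates and of gradient estimates. It discards stored pairs, oldest first,
until
\begin{equation}\label{eq:spectrum}
\slb I\preceq H_k\preceq\sub I ,
\end{equation}
where $0<\slb\le\sub$ are prescribed. With no pairs left, $H_k$ is a multiple of
the identity that satisfies \eqref{eq:spectrum}. We use nothing else about
$H_k$, so we state the method as follows.

\begin{algo}[Q-SASS \cite{MWX}]\label{alg}
Choose $x_0\in\R^n$, $\alpha_0>0$, and $\theta,\gamma\in(0,1)$. For
$k=0,1,\dots$:
\begin{enumerate}
\item Obtain $g_k$ from the first-order oracle at $(x_k,\alpha_k)$.
\item From $g_k$ and the history, form a symmetric $H_k$ satisfying
\eqref{eq:spectrum}. Set $d_k=H_kg_k$ and $x_k^+=x_k-\alpha_kd_k$.
\item Obtain $f_k$ and $f_k^+$ from the zeroth-order oracle at $x_k$ and $x_k^+$.
\item The iteration is \emph{successful} if
\begin{equation}\label{eq:test}
f_k^+\le f_k-\alpha_k\theta\ip{d_k}{g_k}+2\eps_f .
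\end{equation}
In that case set $(x_{k+1},\alpha_{k+1})=(x_k^+,\alpha_k/\gamma)$. Otherwise set
$(x_{k+1},\alpha_{k+1})=(x_k,\gamma\alpha_k)$.
\end{enumerate}
\end{algo}

\section{Analysis and complexity result}\label{sec:analysis}

\subsection{General analysis framework}

Let $X_k,X_k^+,A_k,G_k,D_k$ be the random variables with realizations
$x_k,x_k^+,\alpha_k,g_k,d_k$. Let $E_k$ and $E_k^+$ be the absolute errors in
$f_k$ and $f_k^+$, and put
\[
N_k=\tfrac12(E_k+E_k^+)-\eps_f .
\]
The oracle outputs of iterations $0,\dots,k$ generate the $\sigma$-algebra
$\F_k$, and $\F_{-1}$ is trivial. We seek to bound a stopping time $T_\eps$,
which will be specified for each function class.

All step sizes lie on the grid $\{\alpha_0\gamma^j:j\in\mathbb Z\}$. Fix a
\emph{reference step size} $a=\alpha_0\gamma^m$ on this grid, with
$m\in\mathbb Z$, and define the integer $J_k$ by
\[
A_k=a\gamma^{-J_k}.
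\]
Thus $J_0=m$, and $J_k$ rises by one after a success and falls by one after a
failure. We borrow the following terms from \cite{JSX}.

\begin{definition}
Iteration $k$ is \textbf{true} if $G_k$ satisfies \eqref{eq:first} at
$(X_k,A_k)$ and $N_k\le0$. It is \textbf{good} if it is true and successful and
$A_k\ge a$. The indicators of these two events are $I_k$ and $\Gamma_k$,
respectively.
\end{definition}

Our only probabilistic tool is the standard Chernoff bound, whose proof we
include. Call an adapted sequence $\{Y_k\}$ \emph{$(v,w)$-light} if, for all
$k$,
\[
\E[\exp(\lambda Y_k)\mid\F_{k-1}]\le\exp(\lambda^2v^2/2)
\quad\text{for } 0\le\lambda\le1/w .
\]
This property is preserved if $v$ or $w$ is increased, and it implies that
$\{cY_k\}$ is $(cv,cw)$-light for $c>0$.

\begin{lemma}\label{lem:chernoff}
If $\{Y_k\}$ is $(v,w)$-light, then for every $s\ge0$ and integer $t\ge1$,
\[
\P\Bigl(\sum_{k<t}Y_k\ge st\Bigr)
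\le\exp\Bigl(-\min\Bigl\{\frac{s^2t}{2v^2},\frac{st}{2w}\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $0\le\lambda\le\min\{s/v^2,1/w\}$ be finite. By Markov's inequality and
successive conditioning, the probability is at most
$\exp(t\lambda^2v^2/2-t\lambda s)\le\exp(-t\lambda s/2)$. Take the infimum over
$\lambda$.
\end{proof}

We will verify the next assumption for each function class. In it, $Z_k$
measures the progress that remains to be made.

\begin{assumption}\label{ass:process}
There are constants $p\in(\frac12,1]$, $h>0$, and $r\ge0$, a process $\{Z_k\}$
with $Z_0$ deterministic, and a $(\nu_r,b_r)$-light sequence $\{Y_k\}$ with the
following properties.
\begin{enumerate}
\item $\P(I_k=1\mid\F_{k-1})\ge p$ for all $k$.
\item Every true iteration $k<T_\eps$ with $A_k\le a$ is successful.
\item For all $k<T_\eps$, we have $Z_k\ge0$ and
$Z_{k+1}\le Z_k-h\Gamma_k+r+Y_k$.
\end{enumerate}
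\end{assumption}

The following lemma is the main step of the analysis.

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{ass:process}, the potential $\Phi_k=Z_k/h+|J_k|/2$
satisfies
\[
\Phi_{k+1}\le\Phi_k+\frac12-I_k+\frac{r+Y_k}{h}\qquad\text{for all } k<T_\eps .
\]
\end{lemma}

\begin{proof}
Consider an iteration that is true but not good. If it succeeds, then $A_k<a$
and the step size grows. If it fails, then $A_k>a$ by property 2, and the step
size shrinks. Either way $|J_k|$ drops by one. On any other iteration $|J_k|$
rises by at most one. Hence
\[
\tfrac12|J_{k+1}|\le\tfrac12|J_k|+\tfrac12-(I_k-\Gamma_k).
\]
Add the recursion in property 3, divided by $h$. The terms $\Gamma_k$ cancel.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:process} hold. Let $s\ge0$,
$p_\ell=\frac12+\frac{r+s}{h}$, and $\hat p\in(p_\ell,p)$. Then every positive
integer
\[
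t\ge\frac{Z_0/h+|m|/2}{\hat p-p_\ell}
\]
satisfies
\begin{equation}\label{eq:tail}
\P(T_\eps\le t)\ge1-\exp\Bigl(-\frac{(p-\hat p)^2}{2p^2}\,t\Bigr)
-\exp\Bigl(-\min\Bigl\{\frac{s^2t}{2\nu_r^2},\frac{st}{2b_r}\Bigr\}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The condition on $t$ says that $\Phi_0\le(\hat p-p_\ell)t$. On the event
$T_\eps>t$, summing Lemma~\ref{lem:potential} therefore gives
\[
0\le\Phi_t\le\sum_{k<t}(\hat p-I_k)+\frac1h\sum_{k<t}(Y_k-s).
\]
One of the two sums must be nonnegative, so
\[
\P(T_\eps>t)\le\P\Bigl(\sum_{k<t}(p-I_k)\ge(p-\hat p)t\Bigr)
+\P\Bigl(\sum_{k<t}Y_k\ge st\Bigr).
\]
The variable $p-I_k$ lies in $[-p,p]$ and has nonpositive conditional mean. On
that interval, convexity gives
$\exp(\lambda y)\le\cosh(\lambda p)+(y/p)\sinh(\lambda p)$. Since
$\cosh(\lambda p)\le\exp(\lambda^2p^2/2)$, the sequence $\{p-I_k\}$ is
$(p,0)$-light. Apply Lemma~\ref{lem:chernoff} to both terms.
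\end{proof}

Theorem~\ref{thm:general} takes the place of \cite[Theorem 3.8]{JSX}, which is
quoted as Theorem 1 in \cite{MWX}. The quantity $r+Y_k$ corresponds to the
realized damage $r(\eps_f,E_k+E_k^+)$ that is summed in the proof given in
\cite{JSX}.

\subsection{Nonconvex functions}\label{sec:nc}

We use the constants of \cite{MWX}. With $K=\slb/\sub$ and a parameter
$\eta\in(0,1)$, they are
\begin{equation}\label{eq:constants}
\begin{gathered}
\bar\alpha=\min\Bigl\{\frac{2(1-\theta)K}{2\kappa+L\sub},\
\frac{2\bigl((1-\theta)(1-\eta)K-\eta\bigr)}{L\sub(1-\eta)}\Bigr\},
\qquad
M_1=\slb\theta\min\Bigl\{\frac1{(1+\tau)^2},\,(1-\eta)^2\Bigr\},\\[4pt]
p=1-\delta\ \text{ for bounded noise},\qquad
p=1-\delta-\exp\Bigl(-\min\Bigl\{\frac{u^2}{2\nu^2},\frac u{2b}\Bigr\}\Bigr)
\ \text{ otherwise}.
\end{gathered}
\end{equation}
As in \cite{MWX}, we require $\bar\alpha>0$ and $p>\frac12$. From now on,
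\begin{equation}\label{eq:reference}
a=\alpha_0\gamma^m\le\bar\alpha,\qquad m\in\mathbb Z .
\end{equation}
Such an $a$ exists for every $\alpha_0$, and the largest one exceeds
$\gamma\bar\alpha$. Under \eqref{eq:convention} we take $a=\bar\alpha$, and then
\begin{equation}\label{eq:logterm}
\frac{|m|}2=\max\Bigl\{-\frac{\ln\alpha_0-\ln\bar\alpha}{2\ln\gamma},\,0\Bigr\},
\end{equation}
which is the term that appears in \cite{MWX}.

The next result describes one iteration and serves both function classes. Its
short proof is in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:step}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The sequence $\{N_k\}$ is $(\nu,b)$-light, and
$\P(I_k=1\mid\F_{k-1})\ge p$ for all $k$.
\item[(b)] If $\eps_g\le\eta\|\nabla\phi(X_k)\|$, $I_k=1$, and
$A_k\le\bar\alpha$, then iteration $k$ is successful.
\item[(c)] If $\eps_g\le\eta\|\nabla\phi(X_k)\|$, then
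$\phi(X_{k+1})\le\phi(X_k)-M_1a\|\nabla\phi(X_k)\|^2\,\Gamma_k+4\eps_f+2N_k$.
\end{enumerate}
\end{proposition}

In this subsection, $T_\eps=\min\{k:\|\nabla\phi(X_k)\|\le\eps\}$. The bias of
the first-order oracle limits the accuracy that can be requested.

\begin{inequality}\label{ineq:nc}
$\eps>\eps_g/\eta$.
\end{inequality}

\begin{theorem}[Iteration complexity for nonconvex functions]\label{thm:nc}
Let Assumptions~\ref{ass:smooth}, \ref{ass:zeroth}, and~\ref{ass:first} and
Inequality~\ref{ineq:nc} hold, and let $a$ and $m$ be as in
\eqref{eq:reference}. Let $s\ge0$,
$p_\ell=\frac12+\frac{4\eps_f+s}{M_1a\eps^2}$, and $\hat p\in(p_\ell,p)$. Then
every positive integer
\[
t\ge\frac{1}{\hat p-p_\ell}
\Bigl(\frac{\phi(x_0)-\phi^*}{M_1a\eps^2}+\frac{|m|}2\Bigr)
\]
satisfies
\[
\P(T_\eps\le t)\ge1-\exp\Bigl(-\frac{(p-\hat p)^2}{2p^2}\,t\Bigr)
-\exp\Bigl(-\min\Bigl\{\frac{s^2t}{8\nu^2},\frac{st}{4b}\Bigr\}\Bigr).
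\]
\end{theorem}

\begin{proof}
For $k<T_\eps$ we have $\|\nabla\phi(X_k)\|>\eps>\eps_g/\eta$. The three parts
of Proposition~\ref{prop:step} then give the three properties in
Assumption~\ref{ass:process}, with
\[
Z_k=\phi(X_k)-\phi^*,\quad h=M_1a\eps^2,\quad r=4\eps_f,\quad Y_k=2N_k,\quad
(\nu_r,b_r)=(2\nu,2b).
\]
Apply Theorem~\ref{thm:general}.
\end{proof}

Under \eqref{eq:convention}, the choice $a=\bar\alpha$ gives exactly
\cite[Theorem 2]{MWX}. The further requirement imposed there,
$\eps^2>4\eps_f/(M_1\bar\alpha(p-\frac12))$, says only that the interval
$(p_\ell,p)$ is nonempty when $s=0$.

\subsection{Strongly convex functions}\label{sec:sc}

Now let $T_\eps=\min\{k:\phi(X_k)-\phi^*\le\eps\}$. We again start with the
admissible accuracies.

\begin{inequality}\label{ineq:sc}
$\eps>\max\{\eps_g^2/(2\beta\eta^2),\ 4\eps_f\}$.
\end{inequality}

Put $q=M_1\beta a$. Since $\beta\le L$, $M_1\le\slb\theta$, and
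$a\le2(1-\theta)/(L\sub)$, we have $0<q\le2\theta(1-\theta)\le\frac12$.

\begin{theorem}[Iteration complexity for strongly convex functions]\label{thm:sc}
Let Assumptions~\ref{ass:smooth}--\ref{ass:first} and Inequality~\ref{ineq:sc}
hold, let $a$ and $m$ be as in \eqref{eq:reference}, and put $h=-\ln(1-q)$. Let
$s\ge0$, $p_\ell=\frac12+\frac{\ln(1+4\eps_f/\eps)+s}{h}$, and
$\hat p\in(p_\ell,p)$. Then every positive integer
\[
t\ge\frac1{\hat p-p_\ell}
\Bigl(\frac1h\ln\frac{\phi(x_0)-\phi^*}{\eps}+\frac{|m|}2\Bigr)
\]
satisfies \eqref{eq:tail} with $\nu_r=2\nu/\eps$ and $b_r=2b/\eps$.
\end{theorem}

\begin{proof}
Write $\Delta_k=\phi(X_k)-\phi^*$ and $Z_k=\ln(\Delta_k/\eps)$, with
$\ln0=-\infty$. Let $k<T_\eps$, so that $\Delta_k>\eps$ and $Z_k>0$. Strong
convexity gives
\[
\|\nabla\phi(X_k)\|^2\ge2\beta\Delta_k>\eps_g^2/\eta^2 .
\]
Thus Proposition~\ref{prop:step} applies, and parts (a) and (b) give properties
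1 and 2 in Assumption~\ref{ass:process}.

Put $W_k=(4\eps_f+2N_k)/\eps\ge0$. On a good iteration $N_k\le0$, and hence
$W_k\le1$. Part (c) now yields
\[
\frac{\Delta_{k+1}}{\Delta_k}\le1-2q\Gamma_k+W_k\le(1-q\Gamma_k)(1+W_k)
=(1-q\Gamma_k)\Bigl(1+\frac{4\eps_f}\eps\Bigr)
\Bigl(1+\frac{2N_k}{\eps+4\eps_f}\Bigr).
\]
Take logarithms and use $\ln(1+y)\le y$ on the last factor. This is property 3
with $r=\ln(1+4\eps_f/\eps)$ and $Y_k=2N_k/(\eps+4\eps_f)$. By part (a),
$\{Y_k\}$ is $(2\nu/\eps,2b/\eps)$-light. Apply Theorem~\ref{thm:general}.
\end{proof}

Under \eqref{eq:convention}, the choice $a=\bar\alpha$ gives the same $h$,
$p_\ell$, and range of $t$ as \cite[Theorem 3]{MWX}. That theorem asserts
\eqref{eq:tail} with the larger parameters
\[
\nu_r=b_r=4\mathrm{e}^2\max\Bigl\{\frac{2\nu}\eps,\frac{2b}\eps\Bigr\}
+4\mathrm{e}\Bigl(1+\frac{4\eps_f}\eps\Bigr),
\]
so it follows from Theorem~\ref{thm:sc}. Its further requirement
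$\eps>4\eps_f/\bigl((1-q)^{1/2-p}-1\bigr)$ again says only that $(p_\ell,p)$ is
nonempty when $s=0$.

\section{Examples}\label{sec:examples}

As printed, Theorems 2 and 3 of \cite{MWX} use $\bar\alpha$ in place of $a$, and
the right-hand side of \eqref{eq:logterm} in place of $|m|/2$, for every
$\alpha_0$. We show that both statements can fail if $\bar\alpha$ is off the
grid, and also if it is on the grid but above $\alpha_0$.

Take $\phi(x)=x^2/2$ on $\R$, with $L=\beta=1$, $x_0=1$, and exact oracles. Set
\[
\eps_f=\eps_g=\tau=\kappa=\delta=0,\quad \nu=b=1,\quad \slb=\sub=1,\quad
\theta=\tfrac12,\quad \eta=\tfrac15,\quad \eps=\tfrac18 .
\]
The printed hypotheses hold, with $p=1$ and $\bar\alpha=\frac12$. For either
theorem, fix admissible $s>0$ and $\hat p$. Then fix an integer $t$ so large
that the printed lower bound on $\P(T_\eps\le t)$ is positive, and that $t$ is
admissible whenever the right-hand side of \eqref{eq:logterm} is at most
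$\frac12$. These choices do not depend on $\alpha_0$ or $\gamma$.

Here $H_k=1$. A step from $x_k\ne0$ is accepted exactly when $\alpha_k\le1$, and
then $x_{k+1}=(1-\alpha_k)x_k$. Suppose that all steps accepted in the first $t$
iterations have $\alpha_k\le1/(4t)$. Then $x_k\ge\frac34$ for all $k\le t$, so
$\P(T_\eps\le t)=0$ for both stopping times. This contradicts the printed bounds
in each of the following cases.
\begin{enumerate}
\item \emph{The threshold is off the grid.} Let $\alpha_0=2$ and
$\gamma=1/(8t)$. The step sizes alternate between $2$, which is rejected, and
$1/(4t)$, which is accepted. The right-hand side of \eqref{eq:logterm} equals
$\ln4/(2\ln(8t))\le\frac12$.
\item \emph{The threshold is on the grid but above $\alpha_0$.} Let
$\gamma=\frac12$ and $\alpha_0=2^{-j}$, where the integer $j$ satisfies
$2^{t-j}\le1/(4t)$. The first $t$ step sizes are at most $1/(4t)$, and the
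right-hand side of \eqref{eq:logterm} is zero.
\end{enumerate}
Theorems~\ref{thm:nc} and~\ref{thm:sc} account for the first case through $a$
and for the second through $|m|$.

\section{Conclusion}\label{sec:conclusion}

We derived the tail bounds for Q-SASS from the fact that a true iteration is
either good or moves the step size toward a reference value. The rest of the
proof consists of one descent computation and the Chernoff bound. The argument
covers nonconvex and strongly convex functions and every initial step size.
Under the convention needed by the original proof, it reproduces the nonconvex
bound and sharpens the strongly convex one.

\appendix

\section{Proof of Proposition~\ref{prop:step}}\label{sec:appendix}

\begin{proof}
(a) Since $\E[e(x)]\le\eps_f-u$ for every $x$, Assumption~\ref{ass:zeroth} shows
that $\{E_k-\eps_f+u\}$ and $\{E_k^+-\eps_f+u\}$ are $(\nu,b)$-light. (For the
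second, condition on $X_k^+$ as well as on $\F_{k-1}$.) By convexity of the
exponential, so is their average $\{N_k+u\}$, and hence so is $\{N_k\}$.
Lemma~\ref{lem:chernoff} with $t=1$ and $s=u$, applied to $N_k+u$ conditionally
on $\F_{k-1}$, gives
\[
\P(N_k>0\mid\F_{k-1})
\le\exp\Bigl(-\min\Bigl\{\frac{u^2}{2\nu^2},\frac u{2b}\Bigr\}\Bigr).
\]
For bounded noise this probability is zero. A union bound with
Assumption~\ref{ass:first} gives $\P(I_k=1\mid\F_{k-1})\ge p$.

For the other two parts, put $\rho=\eta/(1-\eta)$. The definitions
\eqref{eq:constants} then read
\begin{equation}\label{eq:rewrite}
\alpha\le\bar\alpha\iff
\max\{\rho,\kappa\alpha\}+\tfrac12L\sub\alpha\le(1-\theta)K,
\qquad
M_1=\frac{\slb\theta}{(1+\max\{\rho,\tau\})^2}.
\end{equation}
Let $\omega=\|G_k-\nabla\phi(X_k)\|$. If $\omega\le\eps_g$, then
$\omega\le\eta\|\nabla\phi(X_k)\|\le\eta(\|G_k\|+\omega)$, so
$\omega\le\rho\|G_k\|$. A true iteration therefore satisfies
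\begin{equation}\label{eq:relative}
\omega\le\max\{\rho,\min\{\tau,\kappa A_k\}\}\,\|G_k\| .
\end{equation}
By \eqref{eq:spectrum}, we also have $\|D_k\|\le\sub\|G_k\|$ and
$\ip{D_k}{G_k}\ge\slb\|G_k\|^2$.

(b) Assumption~\ref{ass:smooth}, \eqref{eq:relative}, and \eqref{eq:rewrite}
give, in turn,
\begin{align*}
\phi(X_k^+)-\phi(X_k)+A_k\ip{D_k}{G_k}
&\le A_k\omega\|D_k\|+\tfrac12LA_k^2\|D_k\|^2\\
&\le A_k\bigl(\max\{\rho,\kappa A_k\}+\tfrac12L\sub A_k\bigr)\sub\|G_k\|^2\\
&\le(1-\theta)A_k\slb\|G_k\|^2\le(1-\theta)A_k\ip{D_k}{G_k}.
\end{align*}
Thus $\phi(X_k^+)\le\phi(X_k)-\theta A_k\ip{D_k}{G_k}$. Since
$E_k+E_k^+\le2\eps_f$, the test \eqref{eq:test} is passed.

(c) Note that $4\eps_f+2N_k=2\eps_f+E_k+E_k^+\ge0$. This settles the
unsuccessful case, in which $X_{k+1}=X_k$ and $\Gamma_k=0$. On a successful
iteration, \eqref{eq:test} gives
\[
\phi(X_{k+1})\le\phi(X_k)-A_k\slb\theta\|G_k\|^2+4\eps_f+2N_k ,
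\]
which suffices if $\Gamma_k=0$. If $\Gamma_k=1$, then $A_k\ge a$, and
\eqref{eq:relative} gives
$\|\nabla\phi(X_k)\|\le(1+\max\{\rho,\tau\})\|G_k\|$. By \eqref{eq:rewrite},
$A_k\slb\theta\|G_k\|^2\ge M_1a\|\nabla\phi(X_k)\|^2$.
\end{proof}

\end{document}
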